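# The Limits of Model Reuse from Feature Marginals: A Lower Bound for Every Noisy Sub-Gaussian Source under Rotation

Claude

*Autonomous unpublished manuscript*

## Abstract

Distribution Adaptable Learning (DAL) follows an evolving distribution by encoding the marginal of each feature and transporting the previous model accordingly. We ask how much any improvement of this mechanism can achieve. In our model, a known $\kappa$-sub-Gaussian source in $\mathbb R^d$, observed in unit Gaussian noise, rotates by at most $\Delta$ radians in each of $K$ steps. At each step the learner sees the empirical feature marginals of $n$ unlabeled points. For every such source, we prove that the minimax squared error of tracking a unit linear model without labels is
$$\Big(1-O\big(K\kappa\log(n+2)/d\big)\Big)\sin^2\min\{K\Delta,\pi/2\}.$$
The last factor is the error of a learner that ignores the data. Halving it in one step therefore takes $e^{\Omega(d/\kappa)}$ points, even for the most favorable source. For $\Delta\le 1/10$ we construct a source for which $e^{O(d/\kappa)}\,\mathrm{poly}(d/\Delta)$ points suffice. When labels are available, $\kappa$ is fixed and $K\log(n+2)$ is at most a small multiple of $d$, model reuse without transport already attains the minimax rate. The proof uses Gromov's Gaussian waist inequality to build a hard family of evolutions for an arbitrary source.

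## 1. Introduction

A model deployed on a data stream must follow a moving distribution with few labels. Unlabeled points are usually plentiful, and an inexpensive way to use them is to summarize each feature separately. Xu, Tang, Liu, Qian and Hou [1] build their DAL framework on this idea. They encode the marginal of every feature, solve an optimal transport problem between the old and new encodings, and apply the resulting plan to the old model.

The local guarantees in [1, Theorem 2 and Proposition 1] are stated in terms of the risk of the transported model. They leave open how small that risk can be made. If the features are only permuted and their marginals are well separated, matching the marginals recovers the permutation. A gradual rigid motion, however, mixes the features.

For some sources this is plainly hopeless, since rotating an isotropic Gaussian changes nothing. Such an example says little about the method, because one expects marginals to become informative when the source has enough structure. The useful question is what marginals can do for the *best* source.

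We answer it for sub-Gaussian sources observed in Gaussian noise. The contributions are as follows.

- **An asymptotically exact risk for every source.** Without labels, no use of the feature marginals removes more than an $O(K\kappa\log(n+2)/d)$ fraction of the worst-case error (Theorem 3(a)). This covers every kernel, density estimate, cost matrix and transport solver.
- **A matching example.** For one step of angle $\Delta\le1/10$, the marginals of a suitable source determine the rotation from $e^{O(d/\kappa)}\,\mathrm{poly}(d/\Delta)$ points (Theorem 4). The exponent $d/\kappa$ is thus sharp in both parameters when $\kappa\le d/\log(d/\Delta)$.
- **The rate with labels.** For fixed $\kappa$ and $K\log(n+2)\le c_\kappa d$, we determine the minimax rate for every source. It is attained by the DAL update with no transport (Theorem 3(b) and Proposition 2).

These results concern learners that read unlabeled data through their marginals. The optional graph regularizer of [1] reads whole points and is not covered.

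Section 2 states the problem. Section 3 proves the lower bounds, and Section 4 gives the constructions that match them. Section 5 discusses earlier work, and Section 6 concludes.

## 2. The Marginal Tracking Problem

### 2.1 Notations and Problem Setting

Let $d\ge2$ and $\kappa\ge1$. A law $\nu$ is *$\kappa$-sub-Gaussian* if $z\sim\nu$ satisfies
$$\Pr(|u^\top z|>s)\le 2e^{-s^2/(2\kappa^2)}$$
for all unit vectors $u$ and all $s\ge0$. Then $\mathbb E(u^\top z)^2\le4\kappa^2$ and $\mathbb E(u^\top z)^4\le16\kappa^4$. A *source* is any such law on $\mathbb R^d$. It need not be centered or symmetric, and its coordinates may be dependent.

An *evolution* is a sequence $U_0=I,U_1,\dots,U_K$ in $SO(d)$ such that, for every unit vector $v$, the angle between $U_tv$ and $U_{t-1}v$ is at most $\Delta\in(0,\pi/2]$. The source model is a unit vector $w$. A point and its label at time $t$ are
$$x=U_t(z+g),\qquad y=w_t^\top x+\xi,\qquad w_t=U_tw,$$
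where $z\sim\nu$, $g\sim N(0,I_d)$ and $\xi\sim N(0,1)$ are independent. Each batch $t=1,\dots,K$ contains $l\ge0$ labeled and $n\ge1$ unlabeled points, all independent. Binary labels are treated in Section 3.3.

| Notation | Definition |
|---|---|
| $L$ | $\log(n+2)$ |
| $\phi,\ \Phi$ | standard normal density and distribution function |
| $\gamma_N$ | standard Gaussian measure on $\mathbb R^N$ |
| $\mathrm{KL},\ \mathrm I(\cdot\,;\cdot)$ | relative entropy and mutual information |
| $c,\ C$ | positive absolute constants |
| $c_\kappa,\ C_\kappa$ | positive constants depending only on $\kappa$ |

### 2.2 Marginal Learners

**Definition 1.** A *marginal learner* knows $\nu$, $w$ and all parameters, and sees every labeled pair in full. For each batch and each feature $i$, it also sees the multiset of the $i$-th coordinates of the unlabeled points. It may be randomized, and it outputs $\hat w\in\mathbb R^d$. The minimax risk of the source $\nu$ is
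$$\mathcal R(\nu)=\inf_{\text{marginal learners}}\ \sup_{w,\,(U_t)}\ \mathbb E|\hat w-w_K|^2 .$$

There is no supremum over $\nu$ in this definition. Since $I\preceq\mathbb E xx^\top\preceq5\kappa^2I$, the excess square loss lies between $|\hat w-w_K|^2$ and $5\kappa^2|\hat w-w_K|^2$.

### 2.3 Transport Model Reuse

With the square loss and no graph term, DAL starts at $\hat w_0=w$ and sets
$$\hat w_t=\arg\min_v\ \frac1l\sum_{j=1}^l(y_{tj}-v^\top x_{tj})^2+\alpha\,|v-d\,\mathbf T_t\hat w_{t-1}|^2. \tag{1}$$
The plan $\mathbf T_t$ is computed from kernel mean embeddings or kernel density estimates of the individual features. Hence (1) is a marginal learner, and it remains one under any other encoding or cost. The choice $d\,\mathbf T_t=I$ switches the transport off.

## 3. Theoretical Analysis

We first show that one empirical marginal has only $O(\kappa L)$ effective degrees of freedom. We then fix these for all features and show that the rotation remains almost undetermined. Three lemmas are needed.

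**Lemma 1 (Gaussian waist inequality; Gromov [2], see [3, Theorem 1.1]).** *Let $1\le q\le N$ and let $f:\mathbb R^N\to\mathbb R^q$ be continuous. Some fiber $F=f^{-1}(a)$ satisfies*
$$\gamma_N\{v:\operatorname{dist}(v,F)\le s\}\ge\gamma_q\{v:|v|\le s\}\quad\text{for all }s>0.$$
*In particular, $\mathbb E\operatorname{dist}(G,F)^2\le q$ for $G\sim\gamma_N$.*

**Lemma 2 (Gaussian transport inequality; cf. [4]).** *Let $G\sim\gamma_N$. Let $h$ be a $\lambda$-Lipschitz map into a Euclidean space with $\mathbb Eh(G)=0$. For every random variable $D$,*
$$\mathbb E\big|\mathbb E[h(G)\mid D]\big|^2\le2\lambda^2\,\mathrm I(G;D).$$

**Proof.** Gaussian concentration gives $\mathbb Ee^{\langle a,h(G)\rangle}\le e^{\lambda^2|a|^2/2}$ for all $a$. By the Donsker–Varadhan inequality,
$$\langle a,\mathbb E[h(G)\mid D]\rangle\le \mathrm{KL}(\mathrm{Law}(G\mid D)\,\|\,\gamma_N)+\lambda^2|a|^2/2.$$
Optimize over $a$ and average over $D$. ∎

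**Lemma 3 (A centered Lipschitz rotation).** *For all sufficiently large $p$, with $N=p(p-1)/2$, there is a map $O:\mathbb R^N\to SO(p)$ such that*
$$\mathbb E\,O(G)=0,\qquad \|O(v)-O(v')\|_F\le 4|v-v'|/\sqrt p .$$

**Proof.** Let $S(v)$ be the skew-symmetric matrix whose entries above the diagonal are those of $v/\sqrt p$. The law of $S(G)$ is invariant under orthogonal conjugation. Hence $\mathbb Ee^{sS(G)}=a_p(s)I$, where $a_p$ is continuous and $a_p(0)=1$.

By Wigner's theorem [5, Theorem 2.5], the spectral distribution of the Hermitian matrix $\mathrm iS(G)$ tends to the semicircle law on $[-2,2]$. So $a_p(s)\to J_1(2s)/s$, where $J_1$ is the Bessel function. Since $J_1(5)<0$, for large $p$ there is $s\in(0,5/2)$ with $a_p(s)=0$.

Put $O(v)=e^{sS(v)}$. For skew-symmetric $X,Y$, the identity $e^X-e^Y=\int_0^1e^{tX}(X-Y)e^{(1-t)Y}dt$ gives $\|e^X-e^Y\|_F\le\|X-Y\|_F$. The Lipschitz constant of $O$ is therefore at most $s\sqrt{2/p}\le4/\sqrt p$. ∎

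### 3.1 Information in a Feature Marginal

Making the population marginals agree is not enough. The $d$ empirical marginals come from the same points, so their fluctuations are correlated and carry joint information. We control this by conditioning on the noiseless values.

For $z\in\mathbb R^n$, let $P_z$ be the law of a $N(z,I_n)$ vector whose coordinates have been permuted uniformly at random. Observing this vector is equivalent to observing the multiset of its coordinates.

**Theorem 1.** *There are bounded continuous functions $f_1,\dots,f_{q_0}:\mathbb R\to\mathbb R$, depending only on $\kappa$ and $n$, with $q_0\le C\kappa L$ and the following property. For every $\kappa$-sub-Gaussian law $\mu'$ on $\mathbb R$ there is a law $\Lambda$ on $\mathbb R^n$ such that*
$$\mathbb E_{Z\sim\mu^{\otimes n}}\,\mathrm{KL}(P_Z\,\|\,\Lambda)\le C\kappa L$$
*for every $\kappa$-sub-Gaussian $\mu$ satisfying $\int f_j\,d\mu=\int f_j\,d\mu'$ for all $j$.*

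**Proof of Theorem 1.** Put $B=3\kappa\sqrt L$. A bar denotes clipping to $[-B,B]$, applied to numbers, vectors or laws. Let $P=\bar\mu*\gamma_1$ and $Q=\bar\mu'*\gamma_1$.

**Step 1: Matching Local Moments.** The hat functions $\chi_a(s)=\max\{0,1-|s/\sqrt L-a|\}$, for integers $|a|\le\lceil3\kappa\rceil$, sum to one on $[-B,B]$. Let the functions in the theorem be
$$s\mapsto\chi_a(\bar s)\,\bar s^{\,j},\qquad |a|\le\lceil3\kappa\rceil,\quad 0\le j\le k:=\lceil40L\rceil .$$
There are at most $C\kappa L$ of them. The measures $\chi_a\bar\mu$ and $\chi_a\bar\mu'$ have the same mass and the same first $k$ moments, and they lie in an interval of length $2\sqrt L$.

Normalize one such pair and translate it to have mean zero. Both laws now lie in $[-2\sqrt L,2\sqrt L]$ and have variance at most $L$. Call their moments $m_j$ and $m_j'$. We apply the usual Hermite estimate, as in [6].

After convolution with $\gamma_1$, both densities are at least $\phi(x)e^{-L/2}$, by Jensen's inequality. Their difference is $\phi(x)\sum_j(m_j-m_j')\mathrm{He}_j(x)/j!$. Their $\chi^2$-divergence is therefore at most
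$$e^{L/2}\sum_{j>k}\frac{(m_j-m_j')^2}{j!}\le4e^{L/2}\sum_{j>k}\Big(\frac{4eL}{j}\Big)^j\le4e^{L/2}\sum_{j>k}e^{-j}\le\frac1n .$$
Joint convexity of relative entropy now gives
$$\mathrm{KL}(P^{\otimes n}\,\|\,Q^{\otimes n})\le1. \tag{2}$$

**Step 2: Bounding the Information in the Fluctuations.** Write $P(x)$ for the density of $P$, and consider the kernel
$$\Gamma(s,s')=\int\frac{\phi(x-s)\phi(x-s')}{P(x)}\,dx$$
as an operator on $L^2(\bar\mu)$. Let $S\sim\bar\mu$, and let $X$ be $S$ plus independent standard Gaussian noise. Then $\Gamma=H^*H$, where $Hf(x)=\mathbb E[f(S)\mid X=x]$. So $\Gamma$ has eigenvalues $1=\tau_0\ge\tau_1\ge\dots\ge0$, and
$$\sum_j\tau_j=\int\frac{\mathbb E\,\phi(x-S)^2}{P(x)}\,dx\le\int\max_{|s|\le B}\phi(x-s)\,dx\le1+B. \tag{3}$$

We use the second moment computation of Bai and Hsing [7]. Expanding the square and grouping by the cycles $\mathfrak c$ of a permutation $\sigma$ gives
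$$\mathbb E\int\frac{P_{\bar Z}(x)^2}{P^{\otimes n}(x)}\,dx=\frac1{n!}\sum_{\sigma}\mathbb E\prod_{j=1}^n\Gamma(\bar Z_j,\bar Z_{\sigma(j)})=\frac1{n!}\sum_\sigma\prod_{\mathfrak c}\operatorname{tr}\Gamma^{|\mathfrak c|}.$$
By the cycle index identity, this is the sum of all monomials of degree $n$ in $\tau_0,\tau_1,\dots$. Since $\tau_0=1$, Jensen's inequality yields
$$\mathbb E\,\mathrm{KL}(P_{\bar Z}\,\|\,P^{\otimes n})\le\sum_{j\ge1}\log(1+\tau_j+\dots+\tau_j^n). \tag{4}$$

We bound each eigenvalue through a partition, an idea used by Liang and Han [10]. Split $[-B,B]$ into $j$ equal intervals. For each interval $A$, the function $\min_{s\in A}\phi(x-s)$ has integral $2\Phi(-B/j)$. Suppose $\int_Af\,d\bar\mu=0$ for every $A$. Then for any function $h$,
$$\mathbb E(f(S)-h(X))^2\ge\sum_A\int\min_{s\in A}\phi(x-s)\Big(\int_A(f-h(x))^2d\bar\mu\Big)dx\ge2\Phi(-B/j)\,\|f\|^2 .$$
For $h=Hf$ the left side equals $\|f\|^2-\langle f,\Gamma f\rangle$. These functions $f$ form a subspace of codimension at most $j$, so the min–max principle gives
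$$1-\tau_j\ge2\Phi(-B/j).$$

The $j$-th term of (4) is at most $\min\{L,-\log(1-\tau_j)\}$. It is thus bounded by $L$ for $j\le\kappa$, by $CB^2/j^2$ for $\kappa<j\le B$, and by $C\tau_j$ for $j>B$. With (3), we obtain
$$\mathbb E\,\mathrm{KL}(P_{\bar Z}\,\|\,P^{\otimes n})\le\kappa L+CB^2/\kappa+C(1+B)\le C\kappa L .$$
Because $\mathbb EP_{\bar Z}=P^{\otimes n}$, inequality (2) then gives
$$\mathbb E\,\mathrm{KL}(P_{\bar Z}\|Q^{\otimes n})=\mathbb E\,\mathrm{KL}(P_{\bar Z}\|P^{\otimes n})+\mathrm{KL}(P^{\otimes n}\|Q^{\otimes n})\le C\kappa L. \tag{5}$$

**Step 3: Removing the Clipping.** Let $\Lambda=\frac12Q^{\otimes n}+\frac12N(0,\kappa^2I_n)$, which does not depend on $\mu$. Compare $P_Z$ with the first component when $Z=\bar Z$, and with the second otherwise. This gives
$$\mathrm{KL}(P_Z\|\Lambda)\le\log2+\mathrm{KL}(P_{\bar Z}\|Q^{\otimes n})+\mathbf 1\{Z\ne\bar Z\}\Big(n\log\kappa+\frac{|Z|^2}{2\kappa^2}\Big).$$
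We have $\Pr(Z\ne\bar Z)\le2ne^{-9L/2}\le n^{-2}$. By Cauchy–Schwarz, the last term has expectation at most $\log\kappa+2$. Together with (5), this proves the theorem. ∎

### 3.2 Tracking Ability of Marginal Learners

The next theorem is the main lower bound. In its proof the environment turns through a total angle $\rho$ during the last $m$ steps.

**Theorem 2.** *There is an absolute constant $C_0\ge1$ such that, for every $\kappa$-sub-Gaussian source $\nu$, every integer $1\le m\le K$ and every $0<\rho\le\min\{m\Delta,\pi/2\}$,*
$$\mathcal R(\nu)\ \ge\ \Big(1-C_0\,\frac{m(\kappa L+\kappa^2l\rho^2)}{d}\Big)\sin^2\rho .$$

**Proof of Theorem 2.** We may assume $m\kappa L\le d/C_0$, since otherwise there is nothing to prove. Put $p=\lfloor d/2\rfloor$ and $N=p(p-1)/2$. If $C_0$ is large enough, Lemma 3 applies, and $q:=mdq_0\le Cmd\kappa L$ is at most $N$.

**Step 1: A Family of Evolutions.** For $v\in\mathbb R^N$, let
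$$A(v)=\begin{pmatrix}0&O(v)\\-O(v)^\top&0\end{pmatrix},$$
padded with a zero row and column if $d$ is odd. On the first $2p$ coordinates, $A(v)^2=-I$ and $e^{sA(v)}=(\cos s)I+(\sin s)A(v)$. Define
$$U_t(v)=\exp\Big(\frac{\rho\,\max\{t-K+m,0\}}{m}\,A(v)\Big).$$
Each step turns every vector by at most $\rho/m\le\Delta$, so this is an evolution. Also $\|U_t(v)-I\|_{\mathrm{op}}\le\rho$.

**Step 2: Fixing the Marginal Statistics.** Let $\mu_{t,i}(v)$ be the law of the $i$-th coordinate of $U_t(v)z$. It is $\kappa$-sub-Gaussian. With the functions of Theorem 1, define $f:\mathbb R^N\to\mathbb R^q$ by
$$f(v)=\Big(\int f_j\,d\mu_{t,i}(v)\Big)_{K-m<t\le K,\ i\le d,\ j\le q_0}.$$
This map is continuous by dominated convergence. Let $F$ be the fiber from Lemma 1, which is closed and nonempty. Draw $G\sim\gamma_N$, and let $V$ be a Borel choice of a nearest point of $F$ to $G$. Then
$$\mathbb E|V-G|^2\le q. \tag{6}$$
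The environment uses the random evolution $(U_t(V))$.

Fix $v_0\in F$, and let $\Lambda_{t,i}$ be the law that Theorem 1 assigns to $\mu'=\mu_{t,i}(v_0)$. Since $f(V)=f(v_0)$, that theorem applies to $\mu=\mu_{t,i}(V)$ for every value of $V$.

**Step 3: Bounding the Information in the Data.** For each labeled point $x$ of batch $t$, reveal the whole vector $Y=U_t^\top x+\boldsymbol\xi$, with $\boldsymbol\xi\sim N(0,I_d)$. Its $j$-th coordinate is a valid label for the source model $e_j$. Let $D$ consist of all these pairs, all the multisets, and any independent randomness used by the learner.

For any fixed law $\Lambda^*$, we have $\mathrm I(G;D)\le\mathbb E\,\mathrm{KL}(\mathrm{Law}(D\mid G)\|\Lambda^*)$. Given $G$, the labeled pairs and the unlabeled batches are independent, so we can bound them separately. Batches $t\le K-m$ do not depend on $G$ and contribute nothing.

For a later labeled pair, use its law under $U_t=I$ as the reference. By the chain rule and convexity, its contribution is at most
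$$\tfrac12\mathbb E|U_tz-z|^2+\tfrac12\mathbb E|U_t^\top x-x|^2\le5\kappa^2\rho^2d .$$

For a later unlabeled batch, use the reference $\bigotimes_i\Lambda_{t,i}$. Condition also on the latent points $z_1,\dots,z_n$, which can only increase the expected divergence. The noise $U_tg$ has independent standard Gaussian coordinates, so the $d$ multisets become independent. The $i$-th has law $P_Z$ with $Z=((U_tz_j)_i)_{j\le n}$, and given $G$ we have $Z\sim\mu_{t,i}(V)^{\otimes n}$. By Theorem 1, the batch contributes at most $Cd\kappa L$. Summing,
$$\mathrm I(G;D)\le Cmd\,(\kappa L+\kappa^2l\rho^2). \tag{7}$$

**Step 4: From Information to Risk.** Lemmas 2 and 3, together with (6), give
$$\mathbb E\big\|\mathbb E[O(V)\mid D]\big\|_F^2\le2\,\mathbb E\big\|\mathbb E[O(G)\mid D]\big\|_F^2+2\,\mathbb E\|O(V)-O(G)\|_F^2\le\frac{64\,\mathrm I(G;D)+32q}{p}.$$

Take any marginal learner, with worst-case risk $\mathcal E$. Using $D$, run it once for each source model $w=e_{p+j}$, $j=1,\dots,p$. In run $j$, the first $p$ coordinates of $w_K$ are $(\sin\rho)\,O(V)e_j$. Let the $j$-th column of $\hat O$ consist of the first $p$ coordinates of the output of run $j$. Since $\hat O$ is a function of $D$ and $\|O(V)\|_F^2=p$,
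$$p\,\mathcal E\ge\mathbb E\|\hat O-(\sin\rho)O(V)\|_F^2\ge\Big(p-\mathbb E\big\|\mathbb E[O(V)\mid D]\big\|_F^2\Big)\sin^2\rho .$$
Substituting (7), $q\le Cmd\kappa L$ and $p\ge d/3$ completes the proof. ∎

Choosing $m$ and $\rho$ gives the minimax statements.

**Theorem 3.** *Let $\nu$ be any $\kappa$-sub-Gaussian source.*

*(a) Let $l=0$ and $\rho=\min\{K\Delta,\pi/2\}$. Then*
$$\Big(1-\frac{C_0K\kappa L}{d}\Big)\sin^2\rho\ \le\ \mathcal R(\nu)\ \le\ \sin^2\rho .$$

*(b) Let $l\ge1$ and $L\le d/(8C_0\kappa^2)$, and put*
$$r=\min\Big\{1,\ (K\Delta)^2,\ \frac dl,\ \Big(\frac{d\Delta}{l}\Big)^{2/3}\Big\}.$$
*Then*
$$c_\kappa\min\{r,(d\Delta/L)^2\}\le\mathcal R(\nu)\le C_\kappa r .$$
*The two sides have the same order if $KL\le d$. They also do, for every $K$, if $\Delta\ge L^{3/2}/(d\sqrt l)$.*

By (a), when $K\kappa L=o(d)$ all sources have the same risk to first order, however much structure they contain. By (b), once $K\Delta\ge1$, a sufficiently small constant error requires $l+L\ge c_\kappa d\Delta$. In this sense, the marginals of $n$ points are worth at most $O(\log n)$ labels.

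**Proof of Theorem 3.** (a) The lower bound is Theorem 2 with $m=K$. For the upper bound, output $(\cos\rho)w$. If $\rho=\pi/2$, the error is $1$. Otherwise $w^\top w_K\ge\cos\rho$, so the error is at most $1-\cos^2\rho$.

(b) Put
$$b=\frac1{8C_0\kappa^2},\qquad \rho=b\min\{\sqrt r,\,d\Delta/L\},\qquad m=\lceil\rho/\Delta\rceil .$$
Then $m\le K$, and
$$mL\le L+\rho L/\Delta\le2bd,\qquad ml\rho^2\le l\rho^2+l\rho^3/\Delta\le2bd .$$
Theorem 2 gives $\mathcal R(\nu)\ge\frac12\sin^2\rho\ge\rho^2/8$. The upper bound is Proposition 2 below. Each of the last two conditions implies $(d\Delta/L)^2\ge r$. ∎

### 3.3 Discussion

#### 3.3.1 Consequences for DAL

The plan $\mathbf T_1$ uses no labels. The transported source model $d\,\mathbf T_1w$ is therefore a marginal learner with $K=1$ and $l=0$, where $n$ counts the whole batch. For every source, its worst-case squared distance to $w_1$ is at least $(1-C_0\kappa L/d)\sin^2\Delta$. The untransported model is within squared distance $\Delta^2$. So for small $\Delta$ and $\kappa L=o(d)$, no redesign of the transport gains a constant factor in this worst-case distance.

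The lower bounds carry over to classification.

**Proposition 1.** *Suppose the labels are $\operatorname{sign}(y)$. Every marginal learner that outputs a classifier $\operatorname{sign}(v^\top x)$ with $|v|=1$ has worst-case expected excess classification error at least $c_\kappa\mathcal R(\nu)$.*

**Proof of Proposition 1.** The excess error of $v$ is the expectation of $|2\Phi(w_K^\top x)-1|$ over the region where $v$ and $w_K$ disagree. Project $x$ onto a plane containing both vectors. The projected latent point has norm at most $4\kappa$ with probability at least $1/2$. Hence the projection of $x$ has density at least $c_\kappa$ on the unit disk.

On that disk, $|2\Phi(w_K^\top x)-1|\ge c|w_K^\top x|$. The integral of $|w_K^\top x|$ over the two sectors of disagreement is $|v-w_K|^2/3$. The excess error is thus at least $c_\kappa|v-w_K|^2$. Finally, a learner that sees only $\operatorname{sign}(y)$ is a special case of Definition 1. ∎

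#### 3.3.2 The Obstacle Lies in the Encoding

The unlabeled points themselves can be very informative. Take $\nu=N(0,\operatorname{diag}(1/d,2/d,\dots,1))$, $K=1$ and $\Delta=1/10$. The covariance of $x$ has eigenvalue gaps $1/d$. Principal component analysis therefore recovers the columns of $U_1$ accurately from $\mathrm{poly}(d)$ whole points, with signs fixed by closeness to $I$. A marginal learner needs $e^{\Omega(d)}$ points to halve its error.

One additional marginal would remove this gap. Given also the multiset of the coordinate sums of the points, one can almost surely reassemble the points by exhaustive search. Indeed, any false match is a nontrivial linear relation among variables with a joint density. This shows why the proof must control the dependence among the empirical marginals as well as their individual laws.

## 4. Attaining the Bounds

### 4.1 A Source Whose Marginals Reveal the Rotation

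The source below stores each entry of the rotation in the position of a rare atom.

**Theorem 4.** *Let $K=1$, $l=0$, $\Delta\le1/10$ and $\varepsilon\in(0,1)$. For every $d\ge2$ and $\kappa\ge1$ there is a $\kappa$-sub-Gaussian source $\nu$ such that $\mathcal R(\nu)\le\varepsilon^2$ whenever*
$$n\ge e^{80d/\kappa}(d/\varepsilon)^C .$$

In this setting, let $n^*$ be the least $n$ for which some $\kappa$-sub-Gaussian source has $\mathcal R(\nu)\le\frac12\sin^2\Delta$. Theorem 3(a), and Theorem 4 with $\varepsilon=\Delta/2$, give
$$c\,\frac d\kappa\ \le\ \log(n^*+2)\ \le\ C\Big(\frac d\kappa+\log\frac d\Delta\Big).$$

**Proof of Theorem 4.**

**Step 1: Constructing the Source.** Let $\eta\le1/100$ be a positive number chosen below. Consider the $J=d(d+1)$ vectors
$$a_{i0}=-2e_i,\qquad a_{ij}=(1+j/d)\,e_i+\eta\,e_j\qquad(1\le i,j\le d).$$
Let $M$ be the least integer with $2J4^{-M}\le\eta^4$, and put
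$$\Omega=8(d+M),\qquad\lambda=\sqrt{\kappa\Omega},\qquad\theta=e^{-9\Omega/(2\kappa)} .$$
With probability $\theta$, let $z$ be $\lambda$ times a uniformly chosen one of these vectors. Otherwise let $z=0$. Since $|z|\le3\lambda$ and $\theta=e^{-(3\lambda)^2/(2\kappa^2)}$, this law is $\kappa$-sub-Gaussian.

**Step 2: Estimating Exponential Sums.** The $i$-th row $u$ of $U_1$ lies in
$$\mathcal S_i=\{v:|v|=1,\ |v-e_i|\le1/10\}.$$
Write $\psi_v(\omega)=\sum_ae^{\mathrm i\omega v^\top a}$, with the sum over the $J$ vectors. The $i$-th feature satisfies
$$\mathbb Ee^{\mathrm i\omega x_i/\lambda}=e^{-\omega^2/(2\lambda^2)}\big(1-\theta+\theta\,\psi_u(\omega)/J\big).$$
Replace the left side by its empirical average and solve for $\psi_u$. The resulting estimate $\hat\psi_i$ depends only on the $i$-th multiset. In the norm of $L^1[-\Omega,\Omega]$,
$$\mathbb E\|\hat\psi_i-\psi_u\|_1\le2\Omega Je^{5\Omega/\kappa}/\sqrt n. \tag{8}$$

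**Step 3: Stable Inversion.** We claim that, for $u,v\in\mathcal S_i$,
$$\|\psi_u-\psi_v\|_1\le\eta^4\quad\Longrightarrow\quad\max_j|u_j-v_j|\le7d\Omega^2\eta. \tag{9}$$
Call $f$ a test function if $f(s)=\int_{-\Omega}^\Omega e^{\mathrm i\omega s}b(\omega)\,d\omega$ with $|b|\le1$ and $\int|b|\le1$. Translates of test functions are test functions. Each satisfies $|f''|\le\Omega^2$ and, under the hypothesis of (9),
$$\Big|\sum_af(u^\top a)-\sum_af(v^\top a)\Big|\le\eta^4. \tag{10}$$

Every $v\in\mathcal S_i$ has $v_i\in[0.995,1]$. Its projections fall into three intervals at mutual distance more than $1/2$:

- $v^\top a_{i0}\in[-2,-1.99]$;
- $v^\top a_{ij}\in[0.98,2.01]$ for $j\ge1$;
- $v^\top a\in[-0.21,0.21]$ for all other $a$.

Let $\operatorname{sinc}s=(\sin s)/s$ and $W(s)=\operatorname{sinc}(8s)^M$. This is the characteristic function of a sum of $M$ independent uniform variables on $[-8,8]$, so it is a test function. Moreover, $|W(s)|\le4^{-M}$ for $|s|\ge1/2$.

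Apply (10) to $W(s+2u_i)$. The vectors other than $a_{i0}$ contribute at most $\eta^4/2$ to each sum in absolute value. Hence $1-W(2(u_i-v_i))\le2\eta^4$. Since $0<\operatorname{sinc}s\le1-s^2/7$ for $|s|\le1$, it follows that $|u_i-v_i|\le\eta^2$.

Next put $h=u_i/d$ and
$$\Psi(s)=\frac h\pi\,\sin(\pi s/h)\,\operatorname{sinc}(\pi s/h)\,W(s).$$
The factor multiplying $W$ is the Fourier transform of a measure on $[-2\pi/h,2\pi/h]$ of total variation at most one. As $2\pi/h\le8d$, the function $\Psi$ is a test function, and $|\Psi|\le|W|$. For integers $k$, we have $\Psi(kh)=0$ and $\Psi'(kh)=\mathbf 1\{k=0\}$.

Fix $j\in\{1,\dots,d\}$. For $k=1,\dots,d$,
$$v^\top a_{ik}-(1+j/d)u_i=(k-j)h+\delta_k,\qquad|\delta_k-\eta v_k|\le2\eta^2,\qquad|\delta_k|\le2\eta .$$
Taylor's theorem gives
$$\Big|\sum_a\Psi\big(v^\top a-(1+j/d)u_i\big)-\eta v_j\Big|\le2\eta^2+2d\Omega^2\eta^2+\tfrac12\eta^4\le3d\Omega^2\eta^2 .$$
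The same bound holds with $u$ in place of $v$. By (10), $\eta|u_j-v_j|\le\eta^4+6d\Omega^2\eta^2$, which proves (9).

**Step 4: The Learner.** Let the $i$-th row of $\hat U$ minimize $\|\hat\psi_i-\psi_v\|_1$ over $v\in\mathcal S_i$. Output the projection of $\hat Uw$ onto the unit ball.

If all $d$ errors $\|\hat\psi_i-\psi_u\|_1$ are at most $\eta^4/2$, then (9) gives $\|\hat U-U_1\|_F\le7d^2\Omega^2\eta$. Since $\Omega\le C(d+\log(1/\eta))$, this is at most $\varepsilon/2$ for $\eta=(\varepsilon/d)^{C_1}$ with a large absolute constant $C_1$.

By (8) and Markov's inequality, the remaining event has probability at most
$$\frac{4d\,\Omega Je^{5\Omega/\kappa}}{\eta^4\sqrt n}.$$
We have $e^{5\Omega/\kappa}\le e^{40d/\kappa}e^{40M}$ and $M\le C\log(d/\varepsilon)$. So this probability is at most $\varepsilon^2/8$ for the stated $n$. The squared error never exceeds $4$, and the risk is at most $\varepsilon^2/4+\varepsilon^2/2$. ∎

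### 4.2 Model Reuse without Transport

The upper bound in Theorem 3(b) follows from a standard tracking argument (cf. [16]), which we include for completeness.

**Proposition 2.** *Let $l\ge1$, and let $r$ be as in Theorem 3(b). There is $\alpha\in[0,\infty]$, depending only on $d,l,K,\Delta,\kappa$, for which (1) with $d\,\mathbf T_t=I$ satisfies $\mathbb E|\hat w_K-w_K|^2\le C_\kappa r$ for every $\kappa$-sub-Gaussian source, every unit $w$ and every evolution.*

**Proof of Proposition 2.** The choice $\alpha=\infty$ keeps $w$ and has error at most $\min\{4,(K\Delta)^2\}$. This also covers the term $d/l$ when $l<2d+2$.

For $l\ge2d+2$, the choice $\alpha=0$ has error $\mathbb E\operatorname{tr}(X^\top X)^{-1}$, where $X$ is the last $l\times d$ design matrix. The $i$-th diagonal entry is the inverse squared distance from column $i$ to the span of the other columns. Given those columns and the latent points, this squared distance is noncentral $\chi^2$ with $l-d+1$ degrees of freedom. The error is therefore at most $d/(l-d-1)\le2d/l$.

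It remains to treat $r=(d\Delta/l)^{2/3}$. In this case $a:=(d/(l\Delta^2))^{1/3}\ge\max\{1,d/l\}$. For batch $t$, write $\hat\Sigma=\frac1l\sum xx^\top$ and $\zeta=\frac1l\sum\xi x$. The moment bounds in Section 2.1 give
$$\mathbb E\hat\Sigma\succeq I,\qquad\mathbb E\hat\Sigma^2\preceq C_\kappa(1+d/l)I,\qquad\mathbb E|\zeta|^2\le C_\kappa d/l .$$
We have $(1+s)^{-2}\le1-2s+3s^2$ for $s\ge0$. Taking $\alpha$ to be a sufficiently large $\kappa$-dependent multiple of $a$ thus ensures $\mathbb E(I+\hat\Sigma/\alpha)^{-2}\preceq(1-1/\alpha)I$.

The update satisfies
$$\hat w_t-w_t=(I+\hat\Sigma/\alpha)^{-1}(\hat w_{t-1}-w_t+\zeta/\alpha).$$
Here $\hat w_{t-1}$ is independent of the batch, and $\zeta$ is centered given the features. With $E_t=\mathbb E|\hat w_t-w_t|^2$, we obtain
$$E_t\le\Big(1-\frac1\alpha\Big)\mathbb E|\hat w_{t-1}-w_t|^2+\frac{C_\kappa d}{l\alpha^2}\le\Big(1-\frac1{2\alpha}\Big)E_{t-1}+3\alpha\Delta^2+\frac{C_\kappa d}{l\alpha^2}.$$
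Since $E_0=0$, it follows that $E_K\le6\alpha^2\Delta^2+2C_\kappa d/(l\alpha)\le C_\kappa(d\Delta/l)^{2/3}$. ∎

## 5. Related Works

The first related line is model reuse under distribution change. Transporting model coefficients between features is due to Ye et al. [12], and Xu et al. [1] derive the transport cost from feature marginals. Their bounds take the quality of the transported model as an input, whereas Theorems 2 and 3 limit that quality. Hardness results for domain adaptation, such as [13], choose unfavorable distributions. Our bound holds separately for each source in the class, and we know of no earlier bound of this kind for feature marginals. Tracking rates with exponent $2/3$ are well known [16], and we claim no novelty for Proposition 2.

The second line concerns projections and moment matching. Diaconis and Freedman [14] show that, under mild conditions, most projections of high-dimensional data look alike. Here the projections stay near the coordinate axes, and they must agree to exponential precision. Diakonikolas, Kane and Stewart [15] obtain lower bounds by designing a distribution with prescribed moments. Chen, Li and Song [17] use the Borsuk–Ulam theorem to produce a moment-matched pair of mixtures. We cannot design the source, and we need a family of evolutions large enough to absorb the information in (7). The waist inequality [2, 3] supplies that family. Step 1 of Theorem 1 combines the Hermite estimate of [6] with the idea of local moment matching [18].

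The third line is the broken sample problem. The second moment identity behind (4) is due to Bai and Hsing [7] and was extended by Jiao, Wu and Xu [8]. Han and Niles-Weed [9] and Liang and Han [10] compare permutation mixtures with product measures. The latter obtain the order $B\sqrt{\log n}$ for Gaussian means in $[-B,B]$, and Step 2 of Theorem 1 is a short version of their estimate for random means. Gong, Wu and Xu [11] find noise thresholds for shuffled linear regression with isotropic Gaussian covariates, which are observed as whole vectors. In our setting every coordinate is shuffled separately and the sub-Gaussian source is arbitrary.

## 6. Conclusion

For a $\kappa$-sub-Gaussian source in unit Gaussian noise, feature marginals remove at most an $O(\kappa\log(n+2)/d)$ fraction of the worst-case error caused by one rotation. This holds for every source, and an explicit source matches the exponent $d/\kappa$ for $\Delta\le1/10$ and $\kappa\le d/\log(d/\Delta)$. In this model, a substantial improvement of transport model reuse at subexponential sample sizes and bounded horizons must use joint statistics of the features.

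Two questions remain open. For very slow drift over long horizons, the two sides of Theorem 3(b) differ. It would also be useful to know how much of the joint information a graph regularizer recovers.
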